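\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{On the Relative Strength of \\ Iterated Split, Simplex and Multi-Row Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One round of triangle cuts approximates the two-row corner polyhedron within a
constant factor, and one round of split cuts does not. We determine what happens
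when cuts are applied in several rounds, with any number $n$ of integer
variables. Every family of lattice-free sets obeys a dichotomy. Either each
fixed number of rounds is arbitrarily bad on corner polyhedra, or a fixed number
of rounds halves the integrality gap of every mixed integer program over a
line-free closed convex set, whatever the data. An explicit family of simplices
is of the second kind, with $O(n^4\log^7 n)$ rounds. Polyhedra with at most $n$
facets, cuts from fewer than $n$ rows, and finite lists of convex shapes are of
the first kind. Thus iteration lowers the number of facets needed for a constant
factor from $2^{n-1}+1$ to exactly $n+1$.
\end{abstract}

\section{Introduction}

Our starting point is the set obtained from $n$ rows of a simplex tableau by
dropping the bounds on the basic variables and the integrality of the nonbasic
ones:
\begin{equation}\label{eq:corner}
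x=f+\sum_{i=1}^k r^i s_i,\qquad x\in\Z^n,\qquad s\in\R^k_+ .
\end{equation}
Here $f\in\Q^n\setminus\Z^n$, and the rays $r^i\in\Q^n\setminus\{0\}$ generate
$\R^n$ as a cone. The \emph{corner relaxation} $P_f^k$ is the set of pairs
$(x,s)$ that satisfy (\ref{eq:corner}) with $\Z^n$ replaced by $\R^n$. The
\emph{corner polyhedron} $R_f^k$ is the convex hull of the vectors $s$ that
occur in solutions of (\ref{eq:corner}). By Meyer's theorem \cite{meyer}, it is
described by $s\ge0$ and finitely many inequalities $c\cdot s\ge1$ with $c\ge0$.
For $n=2$, Andersen, Louveaux, Weismantel and Wolsey \cite{alww} showed that
these inequalities come from splits, triangles and quadrilaterals.

We call a set $B\subseteq\R^n$, convex or not, \emph{lattice-free} if its
interior misses $\Z^n$. If such a set is convex and $f\in\inter B$, then the
gauge $\psi_{B-f}(r)=\inf\{\lambda>0: f+r/\lambda\in B\}$ gives the intersection
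cut of Balas \cite{balas},
\begin{equation}\label{eq:cut}
\sum_{i=1}^k\psi_{B-f}(r^i)\,s_i\ge1 .
\end{equation}
After one round of cuts the relaxation is no longer a cone, so we need closures
of general convex sets. Points of $\R^n\times\R^d$ are written $p=(x,s)$, and
only $x$ is required to be integral. For a nonempty family $\B$ of lattice-free
sets and a closed convex set $P\subseteq\R^n\times\R^d$, put
\[
\B(P)=\bigcap_{B\in\B}\overline{\conv}\,\{(x,s)\in P:\ x\notin\inter B\}.
\]
The result of $t$ \emph{rounds} is $\B^t(P)$, where $\B^0(P)=P$ and
$\B^{t+1}(P)=\B(\B^t(P))$. When $\B$ consists of the splits, these are the usual
iterated split closures. By sublinearity of the gauge, $\B(P_f^k)$ satisfies all
intersection cuts from members of $\B$.

One family plays a special role. A \emph{unimodular coordinate system} is an
affine map $(u_1,\dots,u_n):\R^n\to\R^n$ that maps $\Z^n$ onto $\Z^n$. A
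\emph{right simplex} is a set of the form
\begin{equation}\label{eq:right}
\{x\in\R^n:\ u_1(x)\le1,\ \dots,\ u_j(x)\le1,\quad a_1u_1(x)+\dots+a_ju_j(x)\ge0\}
\end{equation}
in such a system, with $1\le j\le n$ and $a_1,\dots,a_j>0$. It is a cylinder
over a $j$-dimensional simplex, and it has at most $n+1$ facets. It is
lattice-free because each of its interior points has $0<u_i<1$ for some $i$.
These are familiar sets: replacing $u_i$ by $1-u_i$ gives the simplices
$\conv\{0,\lambda_1e_1,\dots,\lambda_je_j\}$ with $\sum 1/\lambda_i=1$. The case
$j=1$ gives the splits. The case $j=n=2$ gives triangles of Type 1 or Type 2, in
the terminology used in \cite{bbcm}.

\subsection{Motivation}

Basu, Bonami, Cornu\'ejols and Margot \cite{bbcm} compared families of cuts on
(\ref{eq:corner}) by a measure due to Goemans \cite{goemans}. For $\alpha\ge1$,
let $\alpha R_f^k$ denote the relaxation $\{s:\alpha s\in R_f^k\}$. We say that
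$t$ rounds of $\B$ \emph{approximate $R_f^k$ within the factor $\alpha$} if
$s\in\alpha R_f^k$ for all $(x,s)\in\B^t(P_f^k)$. Equivalently, whenever
$c\cdot s\ge1$ is valid for $R_f^k$, the inequality $c\cdot s\ge1/\alpha$ is
valid for $\B^t(P_f^k)$.

The case $t=1$ is well understood. For $n=2$, triangles and quadrilaterals each
achieve the factor $2$, while splits achieve no constant factor \cite{bbcm}.
Awate, Cornu\'ejols, Guenin and Tun\c{c}el \cite{acgt} lowered the factor to
$3/2$. Averkov, Basu and Paat \cite{abp} proved that the lattice-free polyhedra
with at most $i$ facets achieve a factor depending only on $n$ if and only if
$i>2^{n-1}$. They also proved that the threshold is $i>n$ when the factor may
depend on the denominator of $f$. The guarantee of Basu and Sankaranarayanan
\cite{bs} for generalized cross-polyhedra depends on this denominator as well.

Cuts, however, are applied in rounds. In the limit, split cuts alone reach the
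mixed integer hull, as shown by Owen and Mehrotra \cite{om} and by Del Pia and
Weismantel \cite{dpw}; see also Averkov \cite{averkov}. Finitely many rounds may
not suffice \cite{cks}, but integral lattice-free polyhedra restore finite
convergence on rational polyhedra \cite{dpw}. The triangle inequalities that
defeat the split closure in \cite{bbcm} have finite split rank, by a theorem of
Dey and Louveaux \cite{dl}. For pure integer programs, Bhardwaj and Narayanan
\cite{bn1,bn2} recently bounded the split rank by a polynomial in the encoding
length, and for infeasible ones there is a bound in terms of $n$ alone
\cite{cct}.

These results leave three questions open. Does the advantage of two-row cuts
survive when split cuts are given a few more rounds? Are exponentially many
facets still needed when rounds are allowed? And what does a good score on the
cones (\ref{eq:corner}) say about a family of cuts on other problems?

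\subsection{Results}

By a \emph{program} we mean a closed convex set $P\subseteq\R^n\times\R^d$ that
contains no line and meets $\Z^n\times\R^d$, together with an affine objective
$z$ that is bounded below on $P$. The number $d$ is arbitrary and no rationality
is assumed. We write
\[
z_I=\inf\{z(p):p\in P\cap(\Z^n\times\R^d)\},\qquad
z_t=\inf\{z(p):p\in\B^t(P)\}.
\]
Throughout, $w$ is the flatness constant in dimension $n$ (see
Section~\ref{sec:facts}). Reis and Rothvoss \cite{rr} proved that
$w=O(n\log^3(2n))$.

Our main theorem says that the test proposed in \cite{bbcm} decides how a family
behaves on all programs.

\begin{theorem}\label{thm:main}
For a family $\B$ of lattice-free sets in $\R^n$, the following are equivalent.
\begin{itemize}
\item[(i)] There are $t,\alpha\ge1$ such that, for every corner relaxation and
every right simplex $B$ with $f\in\inter B$, the inequality
$\sum_i\psi_{B-f}(r^i)s_i\ge1/\alpha$ holds on $\B^t(P_f^k)$.
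\item[(ii)] There are $t,\alpha\ge1$ such that $t$ rounds of $\B$ approximate
every corner polyhedron within the factor $\alpha$.
\item[(iii)] There is an integer $N$ such that every program satisfies
\[
z_I-z_{mN}\le2^{-m}(z_I-z_0)\qquad\text{for } m=1,2,\dots
\]
\end{itemize}
If (i) or (ii) holds with $t$ and $\alpha$, then (iii) holds with
$N\le540\,t\,\alpha^2(\alpha+1)^2\,n^2w^2\log_2(2n)$.
\end{theorem}

We call $\B$ \emph{good} if it has these properties, and \emph{bad} otherwise.
For example, by \cite{bbcm} the maximal lattice-free quadrilaterals form a good
family. Hence their closures converge at one fixed geometric rate on all
programs with two integer variables.

The right simplices satisfy (i) with $t=\alpha=1$. This gives a rate of
convergence that is polynomial in $n$ and involves nothing else.

\begin{corollary}\label{cor:simplex}
On every program with $n$ integer variables, at most
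$2160\,n^2w^2\log_2(2n)=O(n^4\log^7(2n))$ rounds of cuts from right simplices
halve the integrality gap. In particular, for $0<\varepsilon\le1/2$, every corner
polyhedron is approximated within the factor $1+\varepsilon$ after
$O(n^4\log^7(2n)\log(1/\varepsilon))$ rounds.
\end{corollary}

Next we show that rounds cannot make up for a missing row. We say that $B$
\emph{uses fewer than $n$ rows} if $\inter B$ misses $\Z^n+\R r$ for some
$r\neq0$. This covers every cut that relies only on the integrality of $n-1$
integer combinations of the rows: take $r$ in their common kernel. Two sets have
the same \emph{shape} if one is the image of the other under an affine map that
maps $\Z^n$ onto $\Z^n$.

\begin{theorem}\label{thm:bad}
Let $n\ge2$.
\begin{itemize}
\item[(a)] The family of all sets that use fewer than $n$ rows is bad. More
precisely, for all $t\ge1$ and $\alpha\ge2$ there is a corner polyhedron with
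$n+1$ rays that $t$ rounds of this family do not approximate within the factor
$\alpha$. Its data have encoding length at most $C_n(n^2-n+1)^t\log\alpha$,
where $C_n$ depends only on $n$.
\item[(b)] The family remains bad if we add to it all convex lattice-free sets
of finitely many shapes.
\end{itemize}
\end{theorem}

\begin{example}\label{ex:plane}
Let $n=2$ and $f=(\delta,\delta)$, with $\delta$ a small positive rational. Take
the triangle $x_1\le1$, $x_2\le1$, $a_1x_1+a_2x_2\ge0$, where $a_2/a_1$ is a
rational number close enough to $\sqrt2$. Let the points $f+r^i$ be its three
vertices. The triangle inequality is $s_1+s_2+s_3\ge1$. For every $t$, the $t$-th
split closure contains a point with $s_1+s_2+s_3\le91\,\delta^{1/3^t}$. Unlike
the long thin triangles of \cite{bbcm}, this triangle stays bounded as
$\delta\to0$.
\end{example}

A \emph{$b$-branch split cut} \cite{lr} is a cut from a union of at most $b$
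open splits. Dash et al.\ \cite{ddgns} showed that $b$ must be exponential in $n$
to produce all facets of mixed integer hulls in one round. The results above give
exact thresholds, for facets and for branches, and both are linear in $n$.

\begin{corollary}\label{cor:threshold}
Let $n\ge2$.
\begin{itemize}
\item[(a)] The lattice-free polyhedra with at most $i$ facets form a good family
if and only if $i\ge n+1$.
\item[(b)] The unions of at most $b$ open splits form a good family if and only
if $b\ge n$.
\item[(c)] The integral lattice-free polyhedra form a bad family.
\end{itemize}
\end{corollary}

By (c) and \cite{dpw}, a family can converge finitely on every rational
polyhedron and still be bad. Our last result shows that the number of rounds in
Corollary~\ref{cor:simplex} has to grow almost linearly with $n$.

\begin{theorem}\label{thm:rounds}
For each $n\ge2$ there is a program with $z_0=0$ and $z_I=1$ that has the
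following property. If $\B$ consists of lattice-free polyhedra with at most $i$
facets, then $z_t=0$ for all $t\le(n-2)/\log_2(i(n+1))$.
\end{theorem}

So for $n+1$ facets the worst-case number of rounds needed to halve the gap lies
between $\Omega(n/\log n)$ and $O(n^4\log^7n)$. We do not determine the exponent.
All our bounds count rounds. They say nothing about the number of cuts in a round
or the cost of separating them.

\begin{remark}
The results also apply to problems with many more than $n$ integer variables.
Choose any $n$ integer combinations of these variables, append them as the vector
$x$, and treat all original variables as continuous. By
Corollary~\ref{cor:simplex}, $O(n^4\log^7(2n)\log(1/\varepsilon))$ rounds of
disjunctions with at most $n+1$ terms reduce the maximum violation of every
$n$-row cut, if finite, to at most an $\varepsilon$ fraction of its initial
value.
\end{remark}

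\section{Tools}

\subsection{Four standard facts}\label{sec:facts}

\begin{itemize}
\item[(F1)] \emph{Flatness.} There is a number $w\ge1$, depending only on $n$,
with the following property. If $1\le m\le n$ and $K\subseteq\R^m$ is a nonempty
bounded open convex set without integer points, then some primitive vector
$\pi\in\Z^m$ satisfies $|\pi\cdot(x-x')|\le w$ for all $x,x'\in K$. One can take
$w=O(n\log^3(2n))$ \cite{rr}.

\item[(F2)] \emph{Uniform convexity} (see \cite{bcl}). Let $1<q\le2$, and let
$\tau$ be the affine function tangent to $\|y\|_q^2$ at $\bar y$. Then
$\|y\|_q^2-\tau(y)\ge(q-1)\|y-\bar y\|_q^2$ for all $y$.

\item[(F3)] \emph{Multipliers.} Let $F:\R^n\to\R$ be convex and let
$u:\R^n\to\R^j$ be affine and onto. If $F\ge0$ on $\{x:u(x)=v\}$, then there is
$b\in\R^j$ with $F+b\cdot(u-v)\ge0$ on $\R^n$. Indeed,
$\xi\mapsto\inf\{F(x):u(x)=\xi\}$ is a finite convex function, and we take $-b$
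to be a subgradient at $v$.

\item[(F4)] If a closed convex set $Q$ contains no line, then some affine
function $\nu$ satisfies $\nu(p)\ge1+\|p\|_2$ on $Q$. Indeed, a linear function
that is positive on the nonzero recession directions of $Q$ grows linearly on
$Q$.
\end{itemize}

\subsection{From corner relaxations to other convex sets}

\begin{lemma}\label{lem:map}
Let $\varphi:\R^n\times\R^d\to\R^n\times\R^{d'}$ be an affine map that leaves $x$
unchanged. If $Q$ and $Q'$ are closed convex sets with $\varphi(Q)\subseteq Q'$,
then $\varphi(\B^t(Q))\subseteq\B^t(Q')$ for all $t$.
\end{lemma}

\begin{proof}
For each $B\in\B$, the points of $Q$ with $x\notin\inter B$ are mapped to points
of $Q'$ with $x\notin\inter B$. This inclusion passes to closed convex hulls.
Intersect over $B$ and use induction on $t$.
\end{proof}

The following assumption is in force until the end of the proof of
Theorem~\ref{thm:step}.

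\begin{assumption}\label{ass}
The family $\B$ satisfies Theorem~\ref{thm:main}(i) with $t$ and $\alpha$. We put
$\rho=\frac{1}{\alpha(\alpha+1)}$, so that $\rho\le\frac12$.
\end{assumption}

\begin{lemma}\label{lem:transfer}
Let $B$ be a right simplex and let $f\in\inter B$, neither necessarily rational.
Let $Q\subseteq\R^n\times\R^d$ be a closed convex set containing no line. If an
affine function $H$ satisfies $H\ge\psi_{B-f}(x-f)$ on $Q$, then $H\ge1/\alpha$
on $\B^t(Q)$.
\end{lemma}

\begin{proof}
Write $B$ as in (\ref{eq:right}), and suppose first that $a$ and $f$ are
rational. The points of $B$ that agree with $f$ in the coordinates
$u_{j+1},\dots,u_n$ form a simplex. Denote its vertices by $f+r^0,\dots,f+r^j$.
For $l>j$, let $e^l\in\Z^n$ be the translation that raises $u_l$ by one and fixes
the other coordinates. Consider the corner relaxation $P_f^k$ with the rays
$r^0,\dots,r^j$ and $\pm e^l$, $l>j$. The cut (\ref{eq:cut}) from $B$ is
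$s_0+\dots+s_j\ge1$.

The vectors $(r^i,1)$ and $(e^l,0)$ form a basis of $\R^{n+1}$. Hence there are
affine functions $s_i$ and $c_l$ on $\R^n\times\R^d$ such that
\[
x-f=\sum_{i=0}^js_i(p)\,r^i+\sum_{l>j}c_l(p)\,e^l,\qquad H(p)=\sum_{i=0}^js_i(p).
\]
The epigraph of $\psi_{B-f}$ is the cone generated by the vectors $(r^i,1)$ and
$\pm(e^l,0)$. So the hypothesis says that $s_i\ge0$ on $Q$. By (F4), some affine
function $\nu$ satisfies $\nu\ge|c_l|$ on $Q$ for all $l$. Give the rays
$\pm e^l$ the coefficients $(\nu\pm c_l)/2$. We have now defined an affine map
from $Q$ into $P_f^k$ that leaves $x$ unchanged. Lemma~\ref{lem:map} and
Assumption~\ref{ass} give $H\ge1/\alpha$ on $\B^t(Q)$.

In general, $\psi_{B-f}(x-f)$ is the maximum of $j+1$ affine functions of
$(u_1,\dots,u_j)$, whose coefficients depend continuously on $a$ and $f$. It is
nonnegative and grows linearly with the norm of $(u_1,\dots,u_j)$. So for each
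$\varepsilon>0$ there are a rational right simplex $B'$ and a rational point
$f'\in\inter B'$ with
$\psi_{B'-f'}(x-f')\le(1+\varepsilon)\psi_{B-f}(x-f)+\varepsilon$ for all $x$.
Apply the rational case to $(1+\varepsilon)H+\varepsilon$ and let
$\varepsilon\to0$.
\end{proof}

\section{Proof sketch for Theorem~\ref{thm:main}}

The work lies in deriving (iii) from (i). Normalize the objective so that $z_0=0$
and $z_I=1$. We raise a lower bound on $z-\Phi$ in small equal steps, where
$\Phi$ is a convex potential. To gain one step at a point $\bar p$, we replace
$\Phi$ by its tangent at $\bar p$. Away from $\bar p$ the curvature of $\Phi$
provides the gain, so only a neighborhood of $\bar p$ has to be covered by a
lattice-free set. Bhardwaj and Narayanan \cite{bn2} raise tangents in this way
for split cuts and pure integer programs. Their potential is a logarithmic
barrier, whose range grows with the encoding length.

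Two further ideas remove the dependence on the data. First, our potential
involves only some of the coordinates, say $u=(u_1,\dots,u_j)$. If $u(\bar x)$ is
far from $\Z^j$, a split covers the neighborhood. If it is close to a point
$v\in\Z^j$, we look for a halfspace through $v$ on which the gain is already
known. The rest of the neighborhood then fits in a right simplex, whatever the
slope of the halfspace. This is done in Section~\ref{sec:local}.

Second, we obtain the halfspace from the same bound for a larger set of
coordinates. Either $z$ is large on the fiber $u=v$, and duality gives the
halfspace at once. Or else flatness provides one more coordinate $u_{j+1}$ with a
small range on that fiber, as in Lenstra's algorithm \cite{lenstra}. Off the
fiber, $u_{j+1}$ may be huge. We control it there by adding to the objective an
affine term that vanishes on the fiber, and this term defines the halfspace. In
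Section~\ref{sec:global} we run one induction on the number of rounds, for all
sets of coordinates at the same time. The $n$ levels of the recursion then cost
an additive term instead of an exponential factor.

\section{Right simplices and a single integer point}\label{sec:local}

Put $\omega(\sigma)=\min\{\sigma,\sigma^2\}$ for $\sigma\ge0$. We regard functions
of $x$ also as functions of $p=(x,s)$.

\begin{lemma}\label{lem:local}
Let $u=(u_1,\dots,u_j)$ be part of a unimodular coordinate system, where
$0\le j\le n$, and let $\bar u\in\R^j$. Let $Q$ be a closed convex set containing
no line. Let $G$ be an affine function such that
\begin{itemize}
\item[(a)] $G\ge\omega(\|u-\bar u\|_\infty)$ on $Q$, and
\item[(b)] for each $v\in\Z^j$ there is $b\in\R^j$ with $G+b\cdot(u-v)\ge1$ on
$Q$.
\end{itemize}
Then $G\ge\rho^2$ on $\B^t(Q)$.
\end{lemma}

\begin{proof}
Since $\rho\le1/2$, we have $\omega(\sigma)\ge2\rho\sigma-\rho^2$. So (a) implies
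that, on $Q$,
\begin{equation}\label{eq:grow}
G\ge0\qquad\text{and}\qquad G\ge2\rho|u_i-\bar u_i|-\rho^2\quad(i=1,\dots,j).
\end{equation}
Let $\delta=1/(\alpha+1)$, and note that $\delta/\alpha=1/\alpha-\delta=\rho$.

Suppose first that some $\bar u_i$ has distance at least $\delta$ from $\Z$. Let
$B$ be the split $\lfloor\bar u_i\rfloor\le u_i\le\lceil\bar u_i\rceil$, and let
$f$ be a point with $u_i(f)=\bar u_i$. On $Q$ we have
\[
\psi_{B-f}(x-f)\le\frac{|u_i-\bar u_i|}{\delta}\le\frac{G+\rho^2}{2\rho\delta}.
\]
By Lemma~\ref{lem:transfer}, $G\ge2\rho\delta/\alpha-\rho^2=\rho^2$ on $\B^t(Q)$.

Otherwise there is $v\in\Z^j$ with $\|\bar u-v\|_\infty<\delta$. Take $b$ from
(b). If $b=0$, which includes the case $j=0$, then $G\ge1$ on $Q$ and we are
done. If not, translate, permute and negate coordinates so that $v=0$, the
entries $b_1,\dots,b_h$ are positive, and the other entries of $b$ are zero. Put
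$\theta=2\rho(1-\delta)-\rho^2$. Then $0<\theta\le1$. By (\ref{eq:grow}) and (b),
the following hold on $Q$:
\begin{equation}\label{eq:facets}
G-\theta\ge2\rho(u_i-1)\quad(i=1,\dots,h),\qquad G-\theta\ge-\theta\,b\cdot u .
\end{equation}
The last inequality uses $G\ge\theta G\ge\theta(1-b\cdot u)$.

Let $B$ be the right simplex given by $u_1,\dots,u_h\le1$ and $b\cdot u\ge0$. It
is the set on which the $h+1$ right-hand sides in (\ref{eq:facets}) are all
nonpositive. Choose $\lambda\in(0,1)$ with
$2\rho(1-\lambda)=\theta\lambda\sum_ib_i$, and call this common value $\kappa$.
Then $0<\kappa<2\rho$. Let $f$ be a point with $u_1(f)=\dots=u_h(f)=\lambda$. At
$f$, every right-hand side in (\ref{eq:facets}) equals $-\kappa$. Hence
$f\in\inter B$ and, on $Q$,
\[
\psi_{B-f}(x-f)
=1+\frac1\kappa\max\{2\rho(u_1-1),\dots,2\rho(u_h-1),-\theta\,b\cdot u\}
\le1+\frac{G-\theta}{\kappa}.
\]
By Lemma~\ref{lem:transfer}, on $\B^t(Q)$ we have
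\[
G\ge\theta-\kappa\Big(1-\frac1\alpha\Big)\ge\theta-2\rho\Big(1-\frac1\alpha\Big)
=2\rho\Big(\frac1\alpha-\delta\Big)-\rho^2=\rho^2 . \qedhere
\]
\end{proof}

\section{Integer hull vs.\ iterated closures}\label{sec:global}

In this section we prove Theorem~\ref{thm:main}. Put
\[
D=nw,\qquad\beta=\log_2(2n),\qquad\gamma=\frac{\rho^2}{2\beta},\qquad
N_0=t\,\lfloor90D^2/\gamma\rfloor .
\]

\begin{theorem}\label{thm:step}
Let $P\subseteq\R^n\times\R^d$ be a nonempty closed convex set containing no
line. Let $z$ be an affine function with $z\ge0$ on $P$ and $z\ge1$ on
$P\cap(\Z^n\times\R^d)$. Then $z\ge2/9$ on $\B^{N_0}(P)$.
\end{theorem}

We fix $P$ and $z$, and prepare the proof in the next three subsections.

\subsection{A convex function below the objective}

Take $\nu$ from (F4). It suffices to prove Theorem~\ref{thm:step} for
$z+\varepsilon\nu$, for every $\varepsilon>0$. So we may assume that
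$z\ge\varepsilon\|p\|_2$ on $P$, and that $z>1$ on $P\cap(\Z^n\times\R^d)$. The
set $\{p\in P:z(p)\le1\}$ is then compact, and its projection to $\R^n$ misses
$\Z^n$. Choose $M\ge\varepsilon$ so that all points of this projection have
distance at least $1/M$ from $\Z^n$, and define
\[
g(x)=\inf\{z(x',s')+M\|x-x'\|_2:\ (x',s')\in P\}.
\]
This is a finite convex function on $\R^n$, and
\begin{equation}\label{eq:g}
g(x)\ge\varepsilon\|x\|_2\ \text{ on }\R^n,\qquad g\ge1\ \text{ on }\Z^n,\qquad
z\ge g\ \text{ on }P .
\end{equation}
The numbers $\varepsilon$ and $M$ will not enter any estimate.

\subsection{Charts}

A \emph{chart of order $j$}, where $0\le j\le n$, is a triple $(u,y,\ell)$. Here
$u=(u_1,\dots,u_j)$ is part of a unimodular coordinate system, the entries of
$y=(y_1,\dots,y_j)$ and $\ell$ are affine functions on $\R^n$, and
\begin{align}
&u_i=y_i+\sum_{h<i}\mu_{ih}\,y_h+\text{constant},\quad\text{with }
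|\mu_{ih}|\le\tfrac12\qquad(i=1,\dots,j),\label{eq:C1}\\
&\|y(x)\|_1\le jw\,(1+2g(x))+\ell(x)\qquad\text{for all }x\in\R^n.\label{eq:C2}
\end{align}
The \emph{trivial chart} has $j=0$ and $\ell=0$.

\begin{lemma}\label{lem:extend}
Let $(u,y,\ell)$ be a chart of order $j$ and let $v\in\Z^j$. There is $b\in\R^j$
for which one of the following holds.
\begin{itemize}
\item[(A)] $g+b\cdot(u-v)\ge1/2$ on $\R^n$.
\item[(B)] $j<n$, and there is a chart of order $j+1$ of the form
$\big((u,u_{j+1}),\,(y,y_{j+1}),\,\ell+b\cdot(u-v)\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $A=\{x:u(x)=v\}$. If $g\ge1/2$ on $A$, then (A) follows from (F3). So suppose
that $g(x^0)<1/2$ for some $x^0\in A$. Then $j<n$, for otherwise $A$ would be a
single integer point.

By (\ref{eq:g}), the set $K=\{x\in A:g(x)<1\}$ is bounded and has no integer
points. It is also convex and open in $A$. Complete $u$ to a unimodular
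coordinate system, and apply (F1) in the remaining $n-j$ coordinates. We obtain an
affine function $\pi$ such that $(u,\pi)$ is part of a unimodular coordinate
system and $|\pi(x)-\pi(x^0)|\le w$ on $K$. If $x\in A\setminus K$, then by
convexity $K$ contains the point $x^0+(x-x^0)/(2g(x))$, and so
$|\pi(x)-\pi(x^0)|\le2wg(x)$. Therefore
\[
|\pi-\pi(x^0)|\le w(1+2g)\qquad\text{on }A .
\]
Applying (F3) once for each sign, we find $b^+,b^-\in\R^j$ such that
\[
\pm(\pi-\pi(x^0))\le w(1+2g)+b^\pm\cdot(u-v)\qquad\text{on }\R^n .
\]
Define
\[
b=\tfrac12(b^++b^-),\qquad y_{j+1}=\pi-\pi(x^0)-\tfrac12(b^+-b^-)\cdot(u-v).
\]
Then $|y_{j+1}|\le w(1+2g)+b\cdot(u-v)$ on $\R^n$. Adding this to (\ref{eq:C2})
gives (\ref{eq:C2}) for the new triple.

It remains to arrange (\ref{eq:C1}), which is the usual size reduction of a
lattice basis \cite{lll}. The function $\pi-y_{j+1}$ is a constant plus a linear
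combination of $y_1,\dots,y_j$. Subtract from $\pi$ integer multiples of
$u_j,u_{j-1},\dots,u_1$, in this order, so as to bring the coefficients of
$y_j,y_{j-1},\dots,y_1$ into $[-\frac12,\frac12]$. The result is $u_{j+1}$.
\end{proof}

\subsection{A potential}

Let $\|\cdot\|$ be the $\ell_q$-norm with $q=1+1/\beta$. Note that $1<q\le2$. For
a vector $y$ of any length, define
\[
\Phi(y)=\begin{cases}\|y\|^2&\text{if }\|y\|\le10D,\\
20D\|y\|-100D^2&\text{otherwise.}\end{cases}
\]
The function $\Phi$ is convex and satisfies $\Phi(y)\le20D\|y\|$. It does not
decrease when an entry is appended to $y$.

\begin{lemma}\label{lem:tangent}
Let $(u,y,\ell)$ be a chart, and let $\bar x$ satisfy $\|y(\bar x)\|\le9D$. There
is an affine function $\tau$ on $\R^n$ with $\tau(\bar x)=\Phi(y(\bar x))$ and
\[
2\beta\,\big(\Phi(y(x))-\tau(x)\big)\ge\omega\big(\|u(x)-u(\bar x)\|_\infty\big)
\qquad\text{for all }x\in\R^n .
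\]
\end{lemma}

\begin{proof}
Let $\tau$ be the tangent to $\|\cdot\|^2$ at $y(\bar x)$, composed with $y$. Put
$\Delta=\|y(x)-y(\bar x)\|$. If $\Delta\le1$, then $\|y(x)\|\le10D$, and (F2) gives
$\beta(\Phi(y)-\tau)\ge\Delta^2$ at $x$. The function $\Phi(y)-\tau$ is convex and
vanishes at $\bar x$. Hence $\beta(\Phi(y)-\tau)\ge\Delta$ at $x$ when $\Delta>1$.
In both cases $\beta(\Phi(y)-\tau)\ge\omega(\Delta)$.

The exponent conjugate to $q$ is $\beta+1\ge2$, and $n2^{-(\beta+1)}=1/4$. So
(\ref{eq:C1}) and H\"older's inequality give
\[
\|u(x)-u(\bar x)\|_\infty\le(5/4)^{1/(\beta+1)}\Delta\le\sqrt2\,\Delta .
\]
The lemma follows, since $\omega(\sqrt2\,\Delta)\le2\omega(\Delta)$.
\end{proof}

\subsection{Closing the gap}

\begin{proof}[Proof of Theorem~\ref{thm:step}]
To a chart $(u,y,\ell)$ of order $j$ we attach the function
\[
E=260D^2z+30D\,\ell-\Phi(y)+31D^2-j .
\]
By (\ref{eq:g}) and (\ref{eq:C2}), we have $\ell\ge\|y\|-D(1+2z)$ on $P$. Also
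$\Phi(y)\le20D\|y\|$ and $j\le D^2$. Hence
\begin{equation}\label{eq:E}
E\ge200D^2z+10D\|y\|\qquad\text{on }P .
\end{equation}

\begin{claim}\label{claim}
If $m\ge0$ is an integer with $m\gamma\le90D^2$, then $E\ge m\gamma$ on
$\B^{mt}(P)$ for every chart.
\end{claim}

For $m=0$ the claim follows from (\ref{eq:E}). Suppose that it holds for $m$, and
that $(m+1)\gamma\le90D^2$. Let $Q=\B^{mt}(P)$. Fix a chart $(u,y,\ell)$ of order
$j$ and a point $\bar p=(\bar x,\bar s)\in\B^t(Q)$. We must show that
$E(\bar p)\ge(m+1)\gamma$.

If $\|y(\bar x)\|>9D$, this follows from (\ref{eq:E}). Otherwise take $\tau$ from
Lemma~\ref{lem:tangent} and put
\[
G=2\beta\,(E-m\gamma)+2\beta\,(\Phi(y)-\tau).
\]
The terms $\Phi(y)$ cancel, so $G$ is affine. We check the hypotheses of
Lemma~\ref{lem:local} with $\bar u=u(\bar x)$. Hypothesis (a) follows from
Lemma~\ref{lem:tangent}, because $E\ge m\gamma$ on $Q$.

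For (b), let $v\in\Z^j$ and take $b$ from Lemma~\ref{lem:extend}. In case (A), we
use (\ref{eq:E}) and $z\ge g$ to get
\[
E-m\gamma+200D^2\,b\cdot(u-v)\ge100D^2-90D^2\ge1\qquad\text{on }Q .
\]
In case (B), let $E'$ be the function attached to the chart of order $j+1$. Since
$\Phi(y,y_{j+1})\ge\Phi(y)$, we have $E'\le E+30D\,b\cdot(u-v)-1$. The induction
hypothesis applies to that chart too, so $E'\ge m\gamma$ on $Q$. Therefore
\[
E-m\gamma+30D\,b\cdot(u-v)\ge1\qquad\text{on }Q .
\]
Now $G\ge2\beta(E-m\gamma)$ and $2\beta\ge1$. So in both cases (b) holds with a
positive multiple of $b$.

Lemma~\ref{lem:local} gives $G(\bar p)\ge\rho^2$. Since
$\tau(\bar x)=\Phi(y(\bar x))$, this says that $E(\bar p)\ge m\gamma+\gamma$. The
claim is proved.

Finally, apply Claim~\ref{claim} to the trivial chart, with
$m=\lfloor90D^2/\gamma\rfloor$. Then $m\gamma\ge89D^2$, and we obtain
$260D^2z+31D^2\ge89D^2$ on $\B^{N_0}(P)$. So $z\ge58/260>2/9$ on this set.
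\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (i), and consider a program with $z_I>z_0$. Theorem~\ref{thm:step},
applied to $(z-z_0)/(z_I-z_0)$, gives $z_I-z_{N_0}\le\frac79(z_I-z_0)$. The set
$\B^{N_0}(P)$ defines a program with the same value $z_I$, so the argument can be
repeated. Since $(7/9)^3<1/2$, statement (iii) holds with
$N=3N_0\le540\,t\beta D^2/\rho^2$, which is the stated bound.

Assume (iii), and let $c\cdot s\ge1$ be valid for $R_f^k$. Then $c\ge0$. The
program with $P=P_f^k$ and $z=c\cdot s$ has $z_0=0$ and $z_I\ge1$. Hence
$z_N\ge1/2$, and (ii) holds with $t=N$ and $\alpha=2$.

Lastly, (ii) implies (i) with the same $t$ and $\alpha$, because (\ref{eq:cut})
is valid for $R_f^k$.
\end{proof}

\section{Cuts from fewer rows vs.\ a single simplex inequality}

In this section we prove Theorem~\ref{thm:bad} and
Corollary~\ref{cor:threshold}. We place $f$ very close to the origin, inside a
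right simplex whose facet through the origin approximates an irrational
hyperplane. No set in the family follows this facet closely, so each round can
only push the relaxation slightly away from the origin. We assume $n\ge2$ and
write $\one=(1,\dots,1)$.

\subsection{A cone contained in the closure}

Fix a vector $a\in\R^n$ with positive entries whose sum is $1$. We say that $\B$
has an \emph{$(\varepsilon,\eta)$-escape} if for every $B\in\B$ there is a point
$x\notin\inter B$ with
\[
\|x\|_\infty\le\varepsilon\qquad\text{and}\qquad a\cdot x\ge\eta .
\]
Let $\delta\in(0,1/2]$ be rational. Choose a rational vector $a'$ with positive
entries of sum $1$ such that $\|a-a'\|_1\le\delta$, and put
\[
T=\{x:\ x\le\one,\ a'\cdot x\ge0\},\qquad f=\delta\one .
\]
Let $P_\delta$ be the corner relaxation in which the points $f+r^i$ are the $n+1$
vertices of $T$. The intersection cut from $T$ is $\sum_is_i\ge1$.

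\begin{lemma}\label{lem:survive}
Let $\delta=\varepsilon_0,\varepsilon_1,\dots,\varepsilon_t$ be numbers such that,
for each $i<t$, we have $5\varepsilon_i\le\varepsilon_{i+1}$ and $\B$ has an
$(\varepsilon_{i+1},\varepsilon_i)$-escape. Then $\B^t(P_\delta)$ contains a point
with $\sum_is_i=8\varepsilon_t$.
\end{lemma}

\begin{proof}
The map $(x,s)\mapsto(x,\sum_is_i)$ is an affine bijection from $P_\delta$ onto
$P=\{(x,z):z\ge\psi_{T-f}(x-f)\}$. By Lemma~\ref{lem:map}, applied to its inverse,
it suffices to find a point of $\B^t(P)$ with $z=8\varepsilon_t$. Define
\[
C=\{(r,z)\in\R^n\times\R:\ a\cdot r\ge0,\ z\ge2\|r\|_\infty\},\qquad
p(\varepsilon)=(\varepsilon\one,8\varepsilon).
\]
If $a\cdot r\ge0$, then $-a'\cdot r\le\delta\|r\|_\infty$, and so
\[
\psi_{T-f}(r)=\max\Big\{\frac{r_1}{1-\delta},\dots,\frac{r_n}{1-\delta},
\frac{-a'\cdot r}{\delta}\Big\}\le2\|r\|_\infty .
\]
Hence $P\supseteq(f,0)+C\supseteq p(\varepsilon_0)+C$. It is now enough to prove
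that
\begin{equation}\label{eq:cone}
p(\varepsilon)+C\subseteq\B(p(\eta)+C)
\end{equation}
whenever $0<5\eta\le\varepsilon$ and $\B$ has an $(\varepsilon,\eta)$-escape.

Fix $B\in\B$. Let $K$ be the closed convex hull of the points of $p(\eta)+C$ with
$x\notin\inter B$. If $(r,z)\in\inter C$ and $r\in\Z^n$, then all large integer
multiples of $(r,z)$ lie in $p(\eta)+C$. They lie in $K$ because $B$ is
lattice-free. So $(r,z)$ is a recession direction of $K$. Such directions are
dense in $C$, and therefore $K+C=K$.

Take $x\notin\inter B$ with $\|x\|_\infty\le\varepsilon$ and $a\cdot x\ge\eta$,
and let $p'=(x,10\eta+2\varepsilon)$. Then
\[
p'-p(\eta)=(x-\eta\one,\ 2\eta+2\varepsilon)\in C,
\]
so $p'\in K$. Moreover $a\cdot x\le\varepsilon$ and
$6\varepsilon-10\eta\ge4\varepsilon$, so that
\[
p(\varepsilon)-p'=(\varepsilon\one-x,\ 6\varepsilon-10\eta)\in C .
\]
Thus $p(\varepsilon)+C\subseteq p'+C\subseteq K$, which proves (\ref{eq:cone}).
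\end{proof}

\subsection{Sets that use fewer than $n$ rows}

\begin{lemma}\label{lem:dirichlet}
Suppose that the entries of $a$ are linearly independent over $\Q$. For each
$\varepsilon\in(0,1]$ there is $\eta>0$ such that the family of all sets that use
fewer than $n$ rows has an $(\varepsilon,\eta)$-escape. If $a$ is proportional to
$(1,\xi,\dots,\xi^{n-1})$, where $\xi=2^{1/n}$, one can take
\[
\eta=\eta(\varepsilon):=(2n)^{-n}(\varepsilon/2)^{n^2-n+1}.
\]
\end{lemma}

\begin{proof}
Suppose that $\inter B$ misses $\Z^n+\R r$, where $\|r\|_\infty=1$. One entry of
$r$ is $\pm1$. By Dirichlet's approximation theorem for the other entries, there
is an integer $q$ with
$1\le q\le\lceil1/\varepsilon\rceil^{n-1}\le(2/\varepsilon)^{n-1}$ such that
rounding the entries of $qr$ gives a vector $v\in\Z^n$ with
$\|qr-v\|_\infty\le\varepsilon$. Note that $\|v\|_\infty=q$.

The four points $\pm\varepsilon r$ and $\pm(qr-v)$ lie in $\Z^n+\R r$ and have
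$\ell_\infty$-norm at most $\varepsilon$. Since
$v=(q/\varepsilon)(\varepsilon r)-(qr-v)$, one of them, say $x$, satisfies
\[
a\cdot x\ge\frac{|a\cdot v|}{q/\varepsilon+1}\ge\frac{\varepsilon\,|a\cdot v|}{2q}.
\]
For a given $\varepsilon$ there are only finitely many possibilities for $v$, and
$a\cdot v\ne0$ for each of them. This proves the first statement.

For the second, let $S=1+\xi+\dots+\xi^{n-1}\le2n$. The number
$S\,a\cdot v=\sum_iv_i\xi^{i-1}$ is a nonzero algebraic integer in a field of
degree $n$. Its norm has absolute value at least $1$, and each of its conjugates
has absolute value at most $Sq$. Hence $S|a\cdot v|\ge(Sq)^{1-n}$. It follows that
$a\cdot x\ge\frac\varepsilon2(Sq)^{-n}\ge\eta(\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bad}(a)]
Take $a$ proportional to $(1,\xi,\dots,\xi^{n-1})$. Put
$\varepsilon_t=1/(9\lceil\alpha\rceil)$ and
$\varepsilon_i=\eta(\varepsilon_{i+1})$ for $i<t$. Then
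$5\varepsilon_i\le\varepsilon_{i+1}$. Let $\delta=\varepsilon_0$. By
Lemmas~\ref{lem:survive} and~\ref{lem:dirichlet}, a point with
$\sum_is_i=8\varepsilon_t<1/\alpha$ survives $t$ rounds, although $\sum_is_i\ge1$
is valid for the corner polyhedron.

The number $1/\delta$ is an integer, and for fixed $n$ its logarithm is
$O((n^2-n+1)^t\log\alpha)$. We can choose $a'$ with denominator $O(1/\delta)$. The
vertices of $T$ are $\one$ and the points $\one-e_i/a'_i$. So $f$ and the rays
have encoding length $O(\log(1/\delta))$.
\end{proof}

For $n=2$ we have $\eta(\varepsilon)=\varepsilon^3/128$. Starting from
$\varepsilon_0=\delta$ and setting $\varepsilon_{i+1}=(128\,\varepsilon_i)^{1/3}$,
we get $8\varepsilon_t\le8\sqrt{128}\,\delta^{1/3^t}\le91\,\delta^{1/3^t}$. This
proves the bound in Example~\ref{ex:plane} when that bound is at most $1$.
Otherwise the bound holds because $x=0$ gives a solution with $\sum_is_i=1$.

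\subsection{More bad families}

The next lemma is well known. We include its short proof.

\begin{lemma}\label{lem:unbounded}
An unbounded convex lattice-free set uses fewer than $n$ rows.
\end{lemma}

\begin{proof}
Let $r\neq0$ be a recession direction of the closure of such a set $B$. Suppose
that $\inter B$ contains a ball of radius $\varepsilon$ around $v+\lambda r$,
where $v\in\Z^n$. Then it contains the ball of radius $\varepsilon$ around $v+qr$
for every $q\ge\lambda$. By Dirichlet's theorem one of these balls contains an
integer point, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bad}(b)]
By Lemma~\ref{lem:unbounded}, we may assume that the added sets are bounded. We
may also assume that they have nonempty interior. There are countably many of
them. For each added set $B$ we have $0\notin\inter B$, so there is a vector
$c_B\neq0$ with $c_B\cdot x>0$ on $\inter B$. Choose $a$ so that its entries are
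linearly independent over $\Q$ and it is parallel to no $c_B$. This is possible
because $n\ge2$.

Fix $\varepsilon\in(0,1]$ and let $W=[\varepsilon/2,\varepsilon]^n$. Only finitely
many added sets contain $W$. Indeed, an affine map that sends $W$ into a given
bounded set has bounded coefficients, and only finitely many such maps are
integral. For each of these finitely many sets $B$, there is a point $x$ with
$\|x\|_\infty\le\varepsilon$, $c_B\cdot x=0$ and $a\cdot x>0$. This point is not in
$\inter B$. Every other added set misses a point of $W$, and
$a\cdot x\ge\varepsilon/2$ on $W$.

Together with Lemma~\ref{lem:dirichlet}, this shows that the whole family has an
$(\varepsilon,\eta)$-escape for some rational $\eta\in(0,\varepsilon/5]$. Given $t$
and $\alpha$, we choose $\varepsilon_t=1/(9\lceil\alpha\rceil)$ and then
$\varepsilon_{t-1},\dots,\varepsilon_0$ in turn, and apply
Lemma~\ref{lem:survive} as before.
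\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
A right simplex has at most $n+1$ facets, and its interior is covered by the at
most $n$ open splits $0<u_i<1$. So for $i\ge n+1$ and for $b\ge n$, the closures in
(a) and (b) are contained in the closures defined by right simplices. Both
families are therefore good.

A full-dimensional polyhedron with at most $n$ facets is unbounded, so it uses
fewer than $n$ rows by Lemma~\ref{lem:unbounded}. So does a union of at most $n-1$
open splits: take $r$ orthogonal to their normals. Theorem~\ref{thm:bad}(a) now
completes the proof of (a) and (b).

For (c) we use a theorem of Nill and Ziegler \cite{nz}. Apart from finitely many
shapes, every $n$-dimensional integral lattice-free polytope has a lattice
projection onto an $(n-1)$-dimensional integral lattice-free polytope. Such a
polytope uses fewer than $n$ rows, and so do the unbounded members of the family.
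Hence Theorem~\ref{thm:bad}(b) applies.
\end{proof}

\section{Number of rounds vs.\ dimension}

In this section we prove Theorem~\ref{thm:rounds}. The example is a cube with its
vertices cut off, of the kind used by Chv\'atal, Cook and Hartmann \cite{cch}. To
handle arbitrary lattice-free polyhedra we use the centerpoint theorem of Rado
\cite{rado}: for every nonempty finite set $W\subseteq\R^n$ there is a point of
$\conv W$ such that each closed halfspace containing this point contains at least
$|W|/(n+1)$ points of $W$.

\begin{proof}[Proof of Theorem~\ref{thm:rounds}]
Let $V=\{0,1\}^n$. For $m\ge1$, let $K_m$ be the set of points $x$ such that every
closed halfspace containing $x$ contains at least $m$ points of $V$. Equivalently,
$K_m$ is the intersection of the polytopes $\conv W$ over all $W\subseteq V$ with
$|V\setminus W|<m$. By symmetry, $\frac12\one\in K_{2^{n-1}}$. The set $K_2$ lies
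in the unit cube and contains none of its vertices. We claim that
\begin{equation}\label{eq:depth}
K_{i(n+1)m}\subseteq\B(K_m).
\end{equation}
Let $\bar x\in K_{i(n+1)m}$ and $B\in\B$. We may assume that $\inter B$ is
nonempty. Let $H$ be a closed halfspace containing $\bar x$. The complement of
$\inter B$ is a union of at most $i$ closed halfspaces, which cover $V$. One of
them, say $H'$, contains a set $W$ of at least $(n+1)m$ points of $V\cap H$. A
centerpoint of $W$ lies in $K_m\cap H\cap H'$. So every closed halfspace containing
$\bar x$ meets $K_m\setminus\inter B$. Hence $\bar x$ lies in the closed convex
hull of this set, and (\ref{eq:depth}) follows.

Let $P\subseteq\R^n\times\R$ be the convex hull of $K_2\times\{0\}$ and the point
$(0,1)$, and let $z$ be the last coordinate. The only point of $P$ with
$x\in\Z^n$ is $(0,1)$. So $z_I=1$ and $z_0=0$. If $2(i(n+1))^t\le2^{n-1}$, then
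$\frac12\one\in\B^t(K_2)$ by (\ref{eq:depth}). By Lemma~\ref{lem:map},
$(\frac12\one,0)\in\B^t(P)$, and therefore $z_t=0$.
\end{proof}

\end{document}
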